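# A Stability Proof of the Consistency of the Bootstrap Mean Squared Error in Bivariate Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez-Miranda, Raya-Miranda, González-Manteiga and González-Carmona (2005) state that, for bivariate backfitting with local linear smoothers, the conditional mean squared error and its wild bootstrap approximation differ by $o_P(1)$. We give a short, complete proof under their assumptions, read with the usual conventions that the kernel is a probability density and that each covariate ranges over an interval. The proof shows that each of the two errors tends to zero. It rests on one norm bound for the inverse of the backfitting equations, and uses no expansion of the backfitting weights and no U-statistics. It covers all nonrandom bandwidths with $h\to0$ and $nh/\log n\to\infty$, as well as boundary points. The fourth-moment and oversmoothing assumptions are not needed.

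**Key Words:** Backfitting, Wild Bootstrap, Local Linear Smoother, Spectral Norm.

## 1. INTRODUCTION

The classical way to fit an additive model is the backfitting algorithm of Buja, Hastie and Tibshirani (1989). Its output solves a large random linear system, which any asymptotic theory has to control. For two covariates and local polynomial smoothers, Opsomer and Ruppert (1997) approached this system by approximating its matrices entry by entry. Xia (2009) studied convergence of the algorithm for Nadaraya–Watson smoothers. Much of the later theory concerns a different estimator, the smooth backfitting of Mammen, Linton and Nielsen (1999); see Mammen and Park (2005) for bandwidth selection and Kim and Choi (2026) for simultaneous inference.

The wild bootstrap of Wu (1986) was applied to kernel regression by Härdle and Marron (1991), and to local bandwidth selection by González-Manteiga, Martínez-Miranda and Pérez-González (2004). Martínez-Miranda et al. (2005), called *the report* below, carried the latter method over to additive models. Their Theorem 1 asserts that the bootstrap mean squared error of bivariate backfitting is consistent.

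The only proof we have seen is the one sketched in the report; we have not consulted the 2008 journal version. That proof derives an expansion of the weights from two lemmas of Opsomer and Ruppert and invokes the consistency of backfitting. It then estimates the moments of five error terms, which include U-statistics of orders two and three.

Here we bound the inverse of the backfitting equations in the spectral norm instead. With this bound, one second-moment inequality disposes of every term involving the regression errors. What remains is to fit the noiseless regression function, and then to fit the result again. For customary bandwidths each step takes a few lines. An exchange of two covariate values extends the second step to the whole range of bandwidths allowed in the report. No result on backfitting or on the bootstrap is assumed, and the only concentration results used are the matrix Bernstein inequality and Hoeffding's inequality.

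The devices come from other settings. Concentration of Gram matrices goes back to Rudelson (1999), and the closest uses we know concern projection estimators in additive models (Wahl, 2014; Gregory, Mammen and Wahl, 2021). The identity that inverts the equations belongs to the theory of collectively compact approximation (Anselone, 1971). The exchange argument resembles leave-one-out perturbation (Abbe, Fan, Wang and Zhong, 2020) and the transposition couplings used for permutation statistics (Bolthausen, 1984).

Section 2 fixes the notation. Section 3 states the assumptions, four lemmas and the theorem. Section 4 comments on the scope of the result, and the Appendix contains the proofs.

## 2. NOTATION AND PRELIMINARY DEFINITIONS

We observe independent, identically distributed pairs $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, with $\mathbf X_i=(X_{1i},X_{2i})$ and

$$Y_i=m(\mathbf X_i)+\varepsilon_i,\qquad m(\mathbf x)=\alpha+m_1(x_1)+m_2(x_2).$$

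Here $\mathrm E\,m_d(X_{di})=0$, $\mathrm E(\varepsilon_i\mid\mathbf X_i)=0$ and $\mathrm{Var}(\varepsilon_i\mid \mathbf X_i)=\sigma^2(\mathbf X_i)$. The covariates have joint density $f$ and marginal densities $f_1,f_2$. We call $\mathbf X=(\mathbf X_1,\dots,\mathbf X_n)$ the design, and write $Y$ and $\mu$ for the vectors with entries $Y_i$ and $m(\mathbf X_i)$.

The Euclidean and maximum norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. We often use Schur's bound $\|M\|^2\le\|M\|_\infty\|M^T\|_\infty$. The mean of $y\in\mathbb R^n$ is $\bar y$, and $J=\mathbf 1\mathbf 1^T/n$.

### 2.1. The backfitting estimator

Let $K$ be a kernel and $h=(h_1,h_2)$ a pair of bandwidths, the smaller being $h_{\min}$ and the larger $h_{\max}$. With $\xi_i=(X_{di}-t)/h_d$, the vector $s_{d,t}$ of local linear weights at $t$ is given by

$$s_{d,t}(i)=\frac{K(\xi_i)}{nh_d}\,(1,0)\,M_d(t)^{-1}\binom1{\xi_i},\qquad M_d(t)=\sum_{i=1}^n\frac{K(\xi_i)}{nh_d}\begin{pmatrix}1&\xi_i\\ \xi_i&\xi_i^2\end{pmatrix}.\tag{1}$$

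These weights sum to one. Let $S_d$ have rows $s_{d,X_{di}}^T$, and put $S_d^*=(I-J)S_d$. The *backfit* of $y\in\mathbb R^n$ is the solution $u=(u_1,u_2)\in\mathbb R^{2n}$ of

$$A_hu=\binom{S_1^*y}{S_2^*y},\qquad A_h=\begin{pmatrix}I&S_1^*\\S_2^*&I\end{pmatrix}.\tag{2}$$

The estimator of $m(\mathbf x)$ is $w(\mathbf x,h)^TY$, where

$$w(\mathbf x,h)^Ty=s_{1,x_1}^T(y-u_2)+s_{2,x_2}^T(y-u_1)-\bar y.\tag{3}$$

This is the estimator (7)–(9) of the report with the intercept restored (see Remark 2).

### 2.2. The error criterion

Fix $\mathbf x$ and write $w=w(\mathbf x,h)$. The mean squared error, conditional on the design, is

$$\mathrm{MSE}(\mathbf x;h)=\{w^T\mu-m(\mathbf x)\}^2+\sum_iw_i^2\sigma^2(\mathbf X_i).\tag{4}$$

## 3. CONSISTENCY OF THE WILD BOOTSTRAP

### 3.1. The bootstrap criterion

Let $g=(g_1,g_2)$ be pilot bandwidths. Put $\tilde w=w(\mathbf x,g)$, and let $H$ have rows $w(\mathbf X_i,g)^T$. The bootstrap responses are $Y^*=HY+\varepsilon^*$. Given the data, the $\varepsilon_i^*$ are independent, with mean zero and variance $(Y-HY)_i^2$. The bootstrap criterion $\mathrm E^*(w^TY^*-\tilde w^TY)^2$ therefore equals

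$$\mathrm{MSE}^*(\mathbf x;h,g)=(w^THY-\tilde w^TY)^2+\sum_iw_i^2(Y-HY)_i^2.\tag{5}$$

### 3.2. Assumptions

We need only the following parts of the report's assumptions A1–A6, and we keep its numbering.

**A1.** $K$ is continuous and compactly supported.

**A2.** $f$ has compact support, and each $f_d$ is continuous and positive on its support. For some $\rho<1$, the ratio $r=f/(f_1f_2)$ satisfies $|r-1|\le\rho$ on $\mathrm{supp}(f)$.

**A3.** Each of the nonrandom sequences $h_1,h_2,g_1,g_2$ tends to zero, and tends to infinity after multiplication by $n/\log n$.

**A4.** $\sigma^2$ is bounded, and each $m_d$ is Lipschitz on the support of $f_d$.

The report takes for granted that the weights (1) exist up to the boundary. We make this explicit with two standard conventions: the support of each $f_d$ is an interval, and $K$ is a probability density, symmetric as in the report. After rescaling, the intervals are $[0,1]$ and $K$ vanishes outside $[-1,1]$. The support of $f$ need not be a rectangle.

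The convention on $K$ serves only to make the matrices

$$\Gamma(U)=\int_U\begin{pmatrix}1&\xi\\ \xi&\xi^2\end{pmatrix}K(\xi)\,d\xi$$

nonsingular for all intervals $U$ containing $[0,1]$ or $[-1,0]$. Signed kernels with this property are covered too.

### 3.3. Stability and consistency

Let $\lambda$ be the smallest of the four bandwidths, and set

$$N=\left\lceil\{n/(\lambda\log n)\}^{1/2}\right\rceil,\qquad\eta=(N\log n/n)^{1/4}.$$

By A3, $N\lambda\to\infty$ and $\eta\to0$. Divide $[0,1]$ into $N$ equal cells $I_k$, and let $p_{dk}=\Pr(X_{di}\in I_k)$, which is of exact order $1/N$. Let $B_d$ be the $n\times N$ matrix with entries $(np_{dk})^{-1/2}1\{X_{di}\in I_k\}$, and put

$$G=(B_1\ B_2)^T(B_1\ B_2),\qquad \Pi_d=B_dB_d^T.$$

Call a design *regular* if $\|G-\mathrm EG\|\le\eta$.

From now on A1–A4 hold and $n$ is large. Constants $C$ and bounds $o(\cdot)$ are nonrandom, and uniform over regular designs, indices and evaluation points. For matrices, $M\approx M'$ means $\|M-M'\|=o(1)$. Lemmas 1–3 apply equally with $g$ in place of $h$.

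**Lemma 1.** *The design is regular with probability tending to one. On regular designs, any interval of length $4h_d$ contains at most $Cnh_d$ of the $X_{di}$, and*

$$|s_{d,t}(i)|\le\frac{C}{nh_d}1\{|X_{di}-t|\le h_d\}\quad(0\le t\le1),\qquad \Pi_dS_d\approx S_d\approx S_d\Pi_d.\tag{6}$$

Three immediate consequences will be used freely:

- The sums $\sum_i|s_{d,t}(i)|$ are bounded, and $S_d,S_d^*$ are bounded in both matrix norms.
- The vectors $s_{d,t}$, and the rows and columns of $S_d^*$, have Euclidean norm at most $C(nh_d)^{-1/2}$.
- Smoothing a function of $X_d$ changes it by at most $C$ times its modulus of continuity at $h_d$.

The next lemma is the central one.

**Lemma 2.** *On regular designs, $A_h$ is invertible and $\|A_h^{-1}\|\le C$. Consequently $\|w\|\le C(nh_{\min})^{-1/2}$ and $\|H\|\le C$.*

The last two lemmas involve no noise. Let $a=(a_1,a_2)$, where $a_d=(I-J)(m_d(X_{di}))_{i\le n}$, so that $\mu=\bar\mu\mathbf 1+a_1+a_2$.

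**Lemma 3.** *On regular designs, the backfit $u$ of $\mu$ satisfies $\|u-a\|\le C\sqrt n\,h_{\max}$ and $\|u-a\|_\infty=o(1)$. Moreover, $w(\mathbf x,h)^T\mu=m(\mathbf x)+o(1)$ uniformly on $[0,1]^2$.*

**Lemma 4.** *For each $\mathbf x\in[0,1]^2$, $w^TH\mu\to m(\mathbf x)$ in probability.*

**Theorem 1.** *Assume A1–A4, with the conventions of Section 3.2. The estimators exist with probability tending to one, and for each $\mathbf x\in[0,1]^2$ both (4) and (5) tend to zero in probability. In particular, at every point of $\mathrm{supp}(f)$,*

$$\mathrm{MSE}^*(\mathbf x;h,g)-\mathrm{MSE}(\mathbf x;h)\to0\quad\text{in probability}.$$

**Remark 1.** If $g_{\max}^2=o(h_{\min})$, as for the customary orders $h_d\asymp n^{-1/5}$ and $g_d\asymp n^{-1/9}$, Lemma 4 is just the Cauchy–Schwarz inequality. Indeed, by Lemma 3 and formula (8) below, $H\mu-\mu$ is the sum of a constant vector with entries $o(1)$ and a vector of norm at most $C\sqrt n\,g_{\max}$. Since $w^T\mathbf 1=1$,

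$$|w^T(H\mu-\mu)|\le o(1)+Cg_{\max}h_{\min}^{-1/2}\to0.$$

**Remark 2.** The report sets the intercept to zero in some formulas. Suppose $\alpha=0$ and the term $-\bar y$ is dropped from (3). The bounds on $w$ and $H$ persist, and the noiseless fits in Lemmas 3 and 4 move by $O(|\bar\mu|)+o(1)=o_P(1)$. The theorem is therefore unchanged. One may also take $Hy=\bar y\mathbf 1+u_1+u_2$ as the pilot fit at the design points. The proof uses only that $\|H\|\le C$, that $\|H\mu-\mu\|_\infty=o(1)$, and that $H\mu$ is the sum of the pilot components and a constant.

**Remark 3.** The expansion in Lemma 1 of the report does not hold for general dependent covariates. Take $f(\mathbf x)=1+\frac12(2x_1-1)(2x_2-1)$ on $[0,1]^2$, $m_d(t)=2t-1$, $\alpha=0$ and $h_d=n^{-1/5}$. That expansion converges to $\mathrm E(Y\mid X_1=x_1)+\mathrm E(Y\mid X_2=x_2)=\frac76m(\mathbf x)$, whereas the estimator converges to $m(\mathbf x)$.

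## 4. CONCLUDING REMARKS

Consistency of the bootstrap criterion follows from the stability of the backfitting equations. It needs neither fourth moments (A5 of the report) nor an oversmoothed pilot (A6), and no lower bound on $nh_1h_2$ is imposed.

Like the original statement, Theorem 1 concerns the difference of the two criteria. It does not assert that their ratio tends to one, or that the selected bandwidth is asymptotically optimal. Oversmoothing is relevant to those finer questions, which we do not address.

## APPENDIX: PROOFS

**Proof of Lemma 1.** We use the matrix Bernstein inequality (Tropp, 2015, Theorem 1.6.2). If $W_i$ are independent, centred, symmetric $q\times q$ matrices with $\|W_i\|\le\ell$ and $\|\sum_i\mathrm EW_i^2\|\le\nu$, then

$$\mathrm E\Big\|\sum_iW_i\Big\|\le\sqrt{2\nu\log(2q)}+\tfrac13\ell\log(2q).$$

The matrix $G$ is the sum of the outer products of the independent rows of $(B_1\ B_2)$, each of squared norm at most $CN/n$. Also $\|\mathrm EG\|\le2$, because $\mathrm EG$ is positive semidefinite with two identity diagonal blocks. We may thus take $\ell=\nu=CN/n$, which gives $\mathrm E\|G-\mathrm EG\|\le C\eta^2$. By Markov's inequality,

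$$\Pr(\|G-\mathrm EG\|\le\eta/2)\to1.\tag{7}$$

On a regular design, the diagonal of $G$ shows that $I_k$ contains $(1+o(1))np_{dk}$ of the $X_{di}$. The bound on counts follows. Since the cells have length $o(h_d)$, and $K$ and $f_d$ are uniformly continuous, $M_d(t)$ is a Riemann sum:

$$M_d(t)=f_d(t)\,\Gamma\big([-t/h_d,(1-t)/h_d]\big)+o(1).$$

The leading term ranges over a fixed compact set of nonsingular matrices. Hence $M_d(t)^{-1}$ is bounded, which gives the first part of (6).

The same formula and (1) show that $s_{d,t}(i)-s_{d,t'}(i')=o(1/(nh_d))$ whenever $|t-t'|$ and $|X_{di}-X_{di'}|$ are at most $1/N$. Up to factors $1+o(1)$, the matrix $\Pi_d$ averages within cells. So the $(i,j)$ entries of $\Pi_dS_d-S_d$ and $S_d\Pi_d-S_d$ are $o(1/(nh_d))$, and vanish unless $|X_{di}-X_{dj}|\le2h_d$. Schur's bound completes the proof. □

**Proof of Lemma 2.** The idea is that, on the output of the other smoother, each $S_d^*$ acts like a strict contraction.

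For a function $\varphi$ on $[0,1]^2$, define the $n\times n$ matrix $R[\varphi]$ as follows. Its $(i,j)$ entry is $1/n$ times the $f_1f_2$-weighted mean of $\varphi$ over the square $I_k\times I_l$ containing $(X_{1i},X_{2j})$. Put $R=R[r]$. By regularity,

$$\Pi_1\Pi_2\approx B_1\,\mathrm E(B_1^TB_2)\,B_2^T=R.$$

We also have $S_1R\approx R$. Indeed, for continuous $\varphi$ the entries of $(S_1-I)R[\varphi]$ are $o(1/n)$. By Jensen's inequality and the cell counts, the Frobenius norm of $R[r-\varphi]$ is at most $2\|r-\varphi\|_{L^2(f_1f_2)}$, and a continuous $\varphi$ makes this as small as we wish.

Put $T_1=(I-J)R$ and $T_2=(I-J)R^T$. By (6) and $\Pi_2J\approx J$,

$$S_1^*S_2^*\approx(I-J)S_1\Pi_1\Pi_2S_2^*\approx(I-J)S_1RS_2^*\approx T_1S_2^*.$$

In the same way, $S_2^*S_1^*\approx T_2S_1^*$.

The rows and columns of $R$ sum to $1+o(1)$, and $r\le1+\rho$ everywhere. Thus $(1+\rho)J-R$ has nonnegative entries, with row and column sums $\rho+o(1)$. Since $(I-J)J=0$, Schur's bound gives $\|T_d\|\le\rho+o(1)$.

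Now write $A_h=I+S$ and $T=\begin{pmatrix}0&T_1\\T_2&0\end{pmatrix}$. We have shown that $S^2\approx TS$ and $\|T\|\le\rho+o(1)$. Hence

$$(I+T-S)A_h=I+T+(TS-S^2)$$

lies within $\rho+o(1)$ of $I$ and has a bounded inverse. As $I+T-S$ is bounded, $A_h$ is invertible and $\|A_h^{-1}\|\le C$.

The backfit of any $y$ therefore has norm at most $C\|y\|$. The bound on $w$ follows from (3). The bound on $H$ follows from

$$Hy=S_1(y-u_2)+S_2(y-u_1)-Jy=u_1+u_2+\text{constant}\cdot\mathbf 1,\tag{8}$$

where the smoothers and the backfit use the bandwidths $g$. □

**Proof of Lemma 3.** Let $D_h=\mathrm{diag}(S_1^*-I,\,S_2^*-I)$. Since $S_d^*\mathbf 1=0$, equation (2) shows that the backfit $u$ of a vector $b_1+b_2+\text{constant}\cdot\mathbf 1$ satisfies

$$A_h(u-b)=D_hb,\qquad b=(b_1,b_2).\tag{9}$$

Take $b=a$ and put $e=u-a$. As $(S_d^*-I)a_d=(I-J)(S_d-I)a_d$ and $m_d$ is Lipschitz, $\|D_ha\|_\infty\le Ch_{\max}$. Lemma 2 then gives $\|e\|\le C\sqrt n\,h_{\max}$.

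To pass to the maximum norm, start with the equation that has the larger bandwidth, say $h_1$. The two block rows of (9) give in turn

$$\|e_1\|_\infty\le Ch_1+C(nh_1)^{-1/2}\|e_2\|\le C\sqrt{h_1},\qquad\|e_2\|_\infty\le Ch_1+C\|e_1\|_\infty\le C\sqrt{h_1}.$$

Finally, replacing $(y,u)$ by $(\mu,a)$ on the right of (3) gives $\bar\mu+s_{1,x_1}^Ta_1+s_{2,x_2}^Ta_2=m(\mathbf x)+O(h_{\max})$. So for any $y$, with backfit $v$,

$$|w^Ty-m(\mathbf x)|\le Ch_{\max}+C\|y-\mu\|_\infty+|s_{1,x_1}^T(v_2-a_2)|+|s_{2,x_2}^T(v_1-a_1)|.\tag{10}$$

The choice $y=\mu$ proves the last assertion. □

**Proof of Lemma 4.** On a regular design, let $u=a+e$ be the $g$-backfit of $\mu$, and let $v=u+z$ be the $h$-backfit of $H\mu$. By (8) and (9),

$$A_ge=D_ga,\qquad A_hz=D_hu.\tag{11}$$

Lemma 3 gives $\|e\|_\infty=o(1)$ and $\|H\mu-\mu\|_\infty=o(1)$. It follows that $\|D_hu\|_\infty=o(1)$, and so $\|z\|=o(\sqrt n)$. By (10), (6) and the symmetry between the covariates, it suffices to show that $L(x_1)\to0$ in probability, where

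$$L(t)=\frac1{nh_1}\sum_i1\{|X_{1i}-t|\le h_1\}\,|z_{2i}|,\qquad t\in\mathbb R.$$

We know that $z_2$ is small on average over the whole sample. To transfer this to one window, we show that $z_{2i}$ barely changes when observation $i$ trades its first coordinate with another observation.

*Exchanges.* Let $\mathbf X^{ij}$ be the design with $X_{1i}$ and $X_{1j}$ exchanged. Write $i\sim j$ if $i\ne j$ and both new points lie in $\mathrm{supp}(f)$. An exchange preserves Lebesgue measure and alters only two factors $r$ in the density of the design. Hence, for every $F\ge0$,

$$\mathrm E\big[1\{i\sim j\}F(\mathbf X^{ij})\big]\le\Big(\frac{1+\rho}{1-\rho}\Big)^2\,\mathrm EF(\mathbf X).\tag{12}$$

Since $r\le1+\rho$, almost every horizontal or vertical section of $\mathrm{supp}(f)$ has marginal probability at least $1/(1+\rho)$. Given $\mathbf X_i$, the events $i\sim j$, $j\ne i$, are thus independent, each with probability at least $2c:=2/(1+\rho)-1>0$. By the inequality of Hoeffding (1963), the probability that fewer than $cn$ of them occur is exponentially small in $n$.

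Let $\Omega$ be the event that $\|G-\mathrm EG\|\le\eta/2$ and that every $i$ has at least $cn$ partners $j\sim i$. By (7) and a union bound, $\Pr(\Omega)\to1$. An exchange changes $G$ by at most $CN/n\le\eta/2$ in norm, so on $\Omega$ all the designs $\mathbf X^{ij}$ are regular.

*Effect of one exchange.* Work on $\Omega$, and let $P$ be the permutation matrix that transposes $i$ and $j$. Primes denote the quantities for $\mathbf X^{ij}$, with the first block of $\mathbb R^{2n}$ relabelled by $P$. In these coordinates $a$, $D_g$ and $D_h$ are unchanged, while in $A_g$ and $A_h$ each $S_d^*$ becomes $S_d^*P$. The columns of $S_d^*$ have norm $o(1)$. Writing $|b|_i=|b_{1i}|+|b_{2i}|$, we therefore have, for either pair of bandwidths,

$$\|(A-A')b\|\le o(1)\,(|b|_i+|b|_j),\qquad b\in\mathbb R^{2n}.$$

Subtracting (11) from its primed version gives

$$A_g'(e'-e)=(A_g-A_g')e,\qquad A_h'(z'-z)=D_h(e'-e)+(A_h-A_h')z.$$

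Lemma 2 yields first $\|e'-e\|=o(1)$, and then $\|z'-z\|\le o(1)(1+|z|_i+|z|_j)$. Averaging over the partners of $i$, and using $\sum_j|z|_j=o(n)$, we obtain

$$|z_{2i}|\le\frac1{cn}\sum_{j:\,j\sim i}|z_{2i}(\mathbf X^{ij})|+o(1)\,(1+|z_{1i}|+|z_{2i}|).\tag{13}$$

*Averaging over a window.* By (11), $z_1=(D_hu)_1+JS_1z_2-S_1z_2$, and the first two terms have entries $o(1)$. Hence, when $|X_{1i}-t|\le h_1$,

$$|z_{1i}|\le o(1)+C\{L(t-h_1)+L(t+h_1)\}.\tag{14}$$

Put $\Lambda=\sup_t\mathrm E[1_\Omega L(t)]$, which is finite. Let $F_{ij}=1\{|X_{1j}-t|\le h_1\}\,|z_{2i}|$ on regular designs, and $F_{ij}=0$ on all others. Sum (13) over the $i$ with $|X_{1i}-t|\le h_1$, divide by $nh_1$, and take expectations on $\Omega$. The terms of the resulting double sum are $F_{ij}(\mathbf X^{ij})$, so (12) and (14) give

$$\mathrm E[1_\Omega L(t)]\le\frac C{n^2h_1}\,\mathrm E\sum_{i,j}F_{ij}(\mathbf X)+o(1)(1+\Lambda).$$

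The sum on the right factorizes, and is at most $Cnh_1\sum_i|z_{2i}|=o(n^2h_1)$ on regular designs. Thus $\Lambda\le o(1)(1+\Lambda)$, and $\Lambda\to0$. □

**Proof of Theorem 1.** On regular designs, Lemmas 2 and 3 give

$$\mathrm{MSE}\le\{w^T\mu-m(\mathbf x)\}^2+C\|w\|^2=o(1).$$

Given the design, the errors are uncorrelated with bounded variances. So (5) gives

$$\mathrm E(\mathrm{MSE}^*\mid\mathbf X)\le(w^TH\mu-\tilde w^T\mu)^2+C\|H^Tw-\tilde w\|^2+\|w\|^2\big(\|\mu-H\mu\|_\infty^2+C\|I-H\|^2\big).$$

The first term tends to zero in probability by Lemmas 3 and 4. The other two are $o(1)$ by Lemmas 2 and 3. Since the design is regular with probability tending to one, the conditional Markov inequality shows that $\mathrm{MSE}^*\to0$ in probability. □

## References

[1] Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020), "Entrywise eigenvector analysis of random matrices with low expected rank", *The Annals of Statistics*, 48, 1452–1474.

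[2] Anselone, P.M. (1971), *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*, Prentice-Hall.

[3] Bolthausen, E. (1984), "An estimate of the remainder in a combinatorial central limit theorem", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 66, 379–386.

[4] Buja, A., Hastie, T. and Tibshirani, R. (1989), "Linear smoothers and additive models", *The Annals of Statistics*, 17, 453–555.

[5] González-Manteiga, W., Martínez-Miranda, M.D. and Pérez-González, A. (2004), "The choice of smoothing parameter in nonparametric regression through wild bootstrap", *Computational Statistics and Data Analysis*, 47, 487–515.

[6] Gregory, K., Mammen, E. and Wahl, M. (2021), "Statistical inference in sparse high-dimensional additive models", *The Annals of Statistics*, 49, 1514–1536.

[7] Härdle, W. and Marron, J.S. (1991), "Bootstrap simultaneous error bars for nonparametric regression", *The Annals of Statistics*, 19, 778–796.

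[8] Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association*, 58, 13–30.

[9] Kim, D. and Choi, C. (2026), "Simultaneous inference for additive regression", arXiv:2610.41442.

[10] Mammen, E., Linton, O. and Nielsen, J. (1999), "The existence and asymptotic properties of a backfitting projection algorithm under weak conditions", *The Annals of Statistics*, 27, 1443–1490.

[11] Mammen, E. and Park, B.U. (2005), "Bandwidth selection for smooth backfitting in additive models", *The Annals of Statistics*, 33, 1260–1294.

[12] Martínez-Miranda, M.D., Raya-Miranda, R., González-Manteiga, W. and González-Carmona, A. (2005), "SiZer Map for evaluating a bootstrap local bandwidth selector in nonparametric additive models", Report 05-01, Universidade de Santiago de Compostela. Journal version (2008): "A bootstrap local bandwidth selector for additive models", *Journal of Computational and Graphical Statistics*, 17, 38–55.

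[13] Opsomer, J.D. and Ruppert, D. (1997), "Fitting a bivariate additive model by local polynomial regression", *The Annals of Statistics*, 25, 186–211.

[14] Rudelson, M. (1999), "Random vectors in the isotropic position", *Journal of Functional Analysis*, 164, 60–72.

[15] Tropp, J.A. (2015), "An introduction to matrix concentration inequalities", *Foundations and Trends in Machine Learning*, 8, 1–230; arXiv:1501.01571.

[16] Wahl, M. (2014), "A theory of nonparametric regression in the presence of complex nuisance components", arXiv:1403.1088.

[17] Wu, C.F.J. (1986), "Jackknife, bootstrap and other resampling methods in regression analysis", *The Annals of Statistics*, 14, 1261–1350.

[18] Xia, Y. (2009), "A note on the backfitting estimation of additive models", arXiv:0903.3470.
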